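# An asymptotically efficient indirect approach to continuous-time system identification under slow sampling and unknown delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect approach to continuous-time identification can be made asymptotically efficient when the system has no delay and its poles lie below the Nyquist frequency. We study when a known relative degree can replace these two requirements. We consider stable single-input single-output systems of known order $n$ and relative degree $r\ge2$, with a persistently exciting zero-order hold input and white Gaussian output noise, and we construct an estimator that uses no bound on the poles. Under the Nyquist condition, it is consistent and asymptotically efficient with an unknown bounded delay for every system with $2r\ge n+1$. Without that condition, the same holds for every delay-free system with nonzero static gain and $2r\ge n+2$, at all sampling periods except finitely many in each bounded interval. No estimator can improve either threshold. The second result extends to unknown delays if the analytically continued step response has no second real zero of multiplicity at least $r$. If the true delay is positive, it extends to every $r\ge2$ under explicit conditions that almost all systems satisfy.

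## I. Introduction

Physical models are usually written in continuous time (CT), while their parameters must be estimated from samples. The indirect approach fits a discrete-time (DT) model, typically by the prediction error method (PEM) [1], and converts it to continuous time. Direct methods fit the CT model to the samples in a single stage.

A plain conversion ignores the relative degree of the system. González, Rojas and Welsh [2] corrected this with a weighted projection based on indirect PEM [3]. Their main theorem gives consistency and asymptotic efficiency if there is no delay and the sampling frequency exceeds twice the largest imaginary part of the poles. They note that these conditions can be relaxed as long as the conversion is well defined, but do not determine when this is so. Among direct methods, the simplified refined instrumental variable estimator is known to be asymptotically efficient, provided that it is consistent [4].

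The obstacle to removing the two conditions is that different CT systems can produce identical samples. One remedy is to enrich the experiment, with several sampling periods [5] or known input frequencies beyond the Nyquist frequency [6]. Another is prior structure. This idea goes back to Phillips [7], and has been pursued with linear restrictions on the state matrix [8] and with sparsity [9]. The closest work we know of is by Kirshner, Unser and Ward [10], who obtain uniqueness of sampled CT autoregressive models after removing a null set of models. Delays that are not multiples of the sampling period have been computed from DT models in [11], [12].

Generic uniqueness results leave open which model structures are safe for all of their members. In this paper we answer that question for transfer functions of given relative degree, sampled at a single rate, and give an efficient estimator. Theorem 1 contains the setting of [2] and adds three others:

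- an unknown delay under the Nyquist condition, for every system with $r\ge2$ and $2r\ge n+1$;
- slow sampling, for every system with nonzero static gain and $2r\ge n+2$, with one further condition on the step response if the delay is unknown;
- slow sampling with an unknown positive delay, for every $r\ge2$, under explicit conditions that hold almost everywhere.

The last two exclude a locally finite set of sampling periods. Theorem 2 shows that both thresholds are sharp.

Section II states the problem. Section III describes the indirect approach and its ambiguities. Section IV presents the estimator and its properties, Section V treats a benchmark system, and Section VI concludes.

## II. Problem formulation

Consider the system, initially at rest,

$$
y(t)=G_0(\rho)u(t-\tau_0),\qquad y_m(kh)=y(kh)+e(kh), \tag{1}
$$

where $\rho=d/dt$ and $G_0=B_0/A_0$. The polynomial $A_0$ is monic of degree $n$, and $\deg B_0\le n-r$ with $1\le r\le n$. The input is constant between samples. We write $\omega=2\pi/h$.

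The integers $n$ and $r$ are known, as is an integer $D\ge0$ such that $\tau_0\in[0,Dh]$. A model is a pair $\xi=(\theta,\tau)$. Here $\theta=(\beta,\alpha)\in\mathbb R^{2n-r+1}$ lists the coefficients of a numerator $B$ and a monic denominator $A$, and $\tau\in[0,Dh]$. If $D=0$, then $\tau$ is not estimated. We seek $\xi_0=(\theta_0,\tau_0)$ from $N$ samples, under the following assumptions.

**A1.** $A_0$ is Hurwitz and coprime with $B_0$. If $D\ge1$, the relative degree of $G_0$ is exactly $r$, and $r\ge2$.

**A2.** The input is deterministic, bounded, quasi-stationary and persistently exciting of order $2n+D$. The noise is i.i.d., with zero mean, variance $\sigma^2>0$ and a finite moment of some order above four. The DT prediction error cost is minimised globally over a compact set of stable models that has the true one in its interior.

A model satisfies the *Nyquist condition* if

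$$
|\operatorname{Im}p|<\pi/h\quad\text{for every root } p \text{ of } A. \tag{2}
$$

The period $h$ is *non-pathological* if distinct roots $p$ of $A_0$ give distinct numbers $e^{ph}$. This holds if $\xi_0$ satisfies (2). It fails for only finitely many $h$ in each bounded interval.

Let $g_\theta$ be the entire function that equals the step response of $B/A$ for $t\ge0$. It has an $r$-fold zero at the origin, where "$r$-fold" always means of multiplicity at least $r$. For the true system we write

$$
g_0(t)=\sum_{p\in\mathcal P}q_p(t)e^{pt}, \tag{3}
$$

where $\mathcal P$ is the set of poles of $G_0(s)/s$ and the $q_p$ are polynomials. Put $\mu_p=\deg q_p+1$ and $\Omega=\max_{p\in\mathcal P}|\operatorname{Im}p|$. The *order* of the sum (3) is $\nu=\sum_p\mu_p\le n+1$.

We use the following elementary property of linear recurrences.

**(U)** Suppose that a sum of the form (3), of order $\nu$ and with distinct numbers $e^{ph}$, vanishes at $\nu$ consecutive points of a grid of spacing $h$. Then it vanishes identically.

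## III. The indirect approach under slow sampling and delay

### A. The discrete-time estimate

The sampled step response of the model $\xi$ is $g_\theta(\max\{kh-\tau,0\})$. It is zero at $k=0$ and equals $g_\theta(kh-\tau)$ for $k\ge D$. The zero-order hold equivalent therefore has the form

$$
H(z,\eta)=\frac{B_d}{A_d}=\frac{b_1z^{-1}+\dots+b_{n+D}z^{-n-D}}{1+a_1z^{-1}+\dots+a_nz^{-n}},\qquad A_d=\prod_{i=1}^n(1-e^{p_ih}z^{-1}), \tag{4}
$$

where the $p_i$ are the roots of $A$. Write $\eta=(b,a)=f(\xi)$ and $\eta_0=f(\xi_0)$.

If $D=0$, the map $f$ is analytic. If $D\ge1$, then $g_\theta$ has a double zero at the origin, so $f$ has a locally Lipschitz derivative (one-sided at $\tau=0$ and $\tau=Dh$). For fixed $(\alpha,\tau)$, the map $\beta\mapsto b$ is linear. By (U), it is injective when $A$ is Hurwitz and its distinct roots give distinct numbers $e^{ph}$.

Let $\hat\eta$ be the output error PEM estimate in the structure (4). Let $\psi_k$ be the gradient of the model output at $\eta_0$, and put $W=\sigma^{-2}\lim N^{-1}\sum_{k\le N}\psi_k\psi_k^\top$. We use the following standard result [1, Chs. 8–9]. Under A2, if $\eta_0$ is the only minimiser of the limiting cost and $W\succ0$, then

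$$
\sqrt N(\hat\eta-\eta_0)\xrightarrow{d}\mathcal N(0,W^{-1}),\qquad \hat W\xrightarrow{p}W, \tag{5}
$$

where $\hat W$ is the sample version of $W$ at $\hat\eta$.

Both requirements hold when $h$ is non-pathological. By (3), $H(z,\eta_0)$ then has $n$ nonzero poles, so its polynomials $A_d^0$ and $B_d^0$ are coprime. By persistent excitation, any minimiser satisfies $B_dA_d^0=B_d^0A_d$, and any null vector of $W$ satisfies $\delta B_dA_d^0=B_d^0\delta A_d$. Thus $A_d^0$ divides $A_d$ and $\delta A_d$. Comparing degrees and constant terms gives $\eta=\eta_0$ and $\delta\eta=0$.

### B. Aliases

An *alias* is a model $\xi\ne\xi_0$ with $f(\xi)=f(\xi_0)$. A *labelling* is a map $\ell:\mathcal P\to\mathbb Z$ with $\ell_{\bar p}=-\ell_p$. For each labelling, define

$$
F_\ell(x,y)=\sum_{p\in\mathcal P}q_p(x)e^{px+j\ell_py}=\sum_{\kappa\in\ell(\mathcal P)}S_\kappa(x)e^{j\kappa y}, \tag{6}
$$

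where $S_\kappa$ is the sum of the terms of (3) with label $\kappa$. Note that $F_\ell(x,0)=g_0(x)$.

**Lemma 1.** *Let $h$ be non-pathological and let $\xi$ be an alias. There is a labelling $\ell$ such that the roots of $A$ are the numbers $p+j\ell_p\omega$, with $p$ a root of $A_0$, and*

$$
g_\theta(t-\tau)=F_\ell(t-\tau_0,\omega t)\quad\text{for all }t. \tag{7}
$$

*Moreover, $g_0(kh-\tau_0)=0$ whenever $kh$ lies strictly between $\tau$ and $\tau_0$, and $|\tau-\tau_0|\le(n+1)h$. If $\ell=0$, then $\tau\neq\tau_0$ and $g_0$ has an $r$-fold zero at $\tau-\tau_0$.*

*Proof.* The DT denominators agree. Hence, for each root $p$ of $A_0$, exactly $\mu_p$ roots of $A$, counted with multiplicity, are mapped to $e^{ph}$. For $k\ge D$ we have $g_\theta(kh-\tau)=g_0(kh-\tau_0)$. On the right, the coefficient of $e^{phk}$ is a polynomial in $k$ of degree $\mu_p-1$. On the left, this degree is attained only if those $\mu_p$ roots coincide. Write their common value as $p+j\ell_p\omega$, and put $\ell_0=0$. Since $A$ is real, $\ell$ is a labelling. The two sides of (7) have the same exponents and agree at $t=kh$ for $k\ge D$, so (U) gives (7).

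By (7), $g_\theta(kh-\tau)=g_0(kh-\tau_0)$ for every integer $k$. Between $\tau$ and $\tau_0$, one of the two delayed step responses has started and the other is still zero. Their samples agree, so $g_0(kh-\tau_0)=0$ there. By (U) there are at most $n$ such instants, which bounds $|\tau-\tau_0|$.

If $\ell=0$, then $A=A_0$ and $g_\theta(t)=g_0(t+\tau-\tau_0)$. This gives the zero, and $\tau=\tau_0$ would imply $\xi=\xi_0$. ∎

### C. Multiple zeros of the step response

Lemma 1 turns aliasing into a question about multiple zeros. For $\ell=0$ we use a bound due to Voorhoeve [13], whose argument we include for completeness.

**Lemma 2.** *A closed real interval of length $T$ contains at most $\nu-1+\Omega T/\pi$ zeros of $g_0$, counted with multiplicity.*

*Proof.* After an arbitrarily small enlargement of the interval, its endpoints are not zeros. Shift it by $-j\varepsilon$, with $\varepsilon>0$ so small that none of the functions below vanishes on it. Put $\Lambda(\varphi)=\int|\operatorname{Im}(\varphi'/\varphi)|\,dt$ along the shifted segment.

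A continuous argument $\chi$ of $\varphi'/\varphi$ satisfies $\operatorname{Im}(\varphi'/\varphi)=\operatorname{Im}(\varphi''/\varphi')-\chi'$. Multiply this by $\operatorname{sgn}\sin\chi$ and integrate. Since $\chi'\operatorname{sgn}\sin\chi=(\arccos\cos\chi)'$ almost everywhere, we obtain $\Lambda(\varphi)\le\Lambda(\varphi')+\pi$.

List the exponents $p_1,\dots,p_\nu$ with multiplicity, by increasing imaginary part. Let $\varphi_i=e^{-p_it}\prod_{l<i}(\rho-p_l)g_0$. Then $\varphi_i'=e^{(p_{i+1}-p_i)t}\varphi_{i+1}$ for $i<\nu$, and $\varphi_\nu$ is a nonzero constant. Hence

$$
\Omega T+\int\operatorname{Im}(g_0'/g_0)\,dt\le\Lambda(\varphi_1)\le(\nu-1)\pi+2\Omega T .
$$

Because $g_0$ is real, the integral tends to $\pi$ times the number of zeros as $\varepsilon\to0$. ∎

For $\ell\ne0$ we study the *$r$-fold points* of $F_\ell$. These are the points of $\mathbb R^2$ where all partial derivatives of order less than $r$ vanish. The next lemma is a statement of Cayley–Bacharach type [14] about the points $(p,\ell_p)$. We give a direct proof that allows repeated poles.

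**Lemma 3.** *Let $2r\ge n+2$ and $\ell\neq0$. If $F_\ell$ has an $r$-fold point, then all points of $\mathcal P$ have the same real part.*

*Proof.* Let the point be $(x_0,y_0)$. Put $M(s)=\prod_p(s-p)^{\mu_p}$ and $m=\nu-1-r$, so that $m\le r-2$. For $0\le i\le r$, write the Laplace transform of

$$
x\mapsto(-j\partial_y)^iF_\ell(x_0+x,y_0)
$$

as $C_i/M$. This function vanishes to order at least $r-i$ at the origin, so $\deg C_i\le m+i$. Translation preserves the degrees of the $q_p$, so $C_0$ is coprime with $M$.

The principal part of $C_i/M$ at $p$ is $\ell_p^i$ times that of $C_0/M$. Choose a polynomial $Y$ with $Y\equiv\ell_p$ modulo $(s-p)^{\mu_p}$ for every $p$. Then $C_i\equiv Y^iC_0 \pmod M$, and $C_1\ne0$ because $\ell\ne0$.

Write $C_1/C_0=U/V$ in lowest terms. The cancelled factor is coprime with $M$, so $VY\equiv U\pmod M$. Put $d=\max\{\deg V,\deg U-1\}$, which satisfies $0\le d\le m$.

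For $1\le i\le r-d$, the polynomial $VC_i-UC_{i-1}$ is divisible by $M$ and has degree at most $d+m+i\le\nu-1$. It is therefore zero. With $i=r-d$, iteration gives $V^iC_i=U^iC_0$. Thus $V^i$ divides $C_0$, and $U^i$ divides the nonzero polynomial $C_i$. It follows that $i\deg V\le m$ and $i(\deg U-1)\le m$, that is,

$$
d(r-d)\le m\le r-2 .
$$

For $1\le d\le r-2$ the left side is at least $r-1$. Hence $d=0$, and $\ell_p=Y(p)=u_0+u_1p$ for some constants $u_0,u_1$, not both zero. Finally, $0=\ell_p+\ell_{\bar p}=2u_0+2u_1\operatorname{Re}p$ for all $p\in\mathcal P$. So $u_1\ne0$ and $\operatorname{Re}p$ is constant. ∎

For smaller $r$ we exclude curves of $r$-fold points, by an argument of Newton polygon type.

**Lemma 4.** *Let $r\ge2$ and $\ell\ne0$. Suppose that for every $x$ in an open interval, $F_\ell$ has an $r$-fold point $(x,y)$. Then some line other than the real axis contains $r+1$ points of $\mathcal P$.*

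*Proof.* Let $K=\max\ell_p$ and $\Pi(x,w)=\sum_\kappa S_\kappa(x)w^{\kappa+K}$. Consider the Sylvester resultant, in $w$, of $\Pi$ and $\sum_{i=1}^{r-1}\lambda^{i-1}\partial_w^i\Pi$. It is entire in $x$. For every $\lambda$ it vanishes on the given interval, so it vanishes identically.

Take any complex $x$ with $S_K(x)S_{-K}(x)\ne0$. The two polynomials have a common root for every $\lambda$, and one root $w$ of $\Pi$ serves for infinitely many $\lambda$. This root is nonzero and $r$-fold. Hence the numbers $v_\kappa=S_\kappa(x)w^\kappa$, which are not all zero, satisfy

$$
\sum_\kappa\kappa^iv_\kappa=0,\qquad 0\le i<r .
$$

By invertibility of Vandermonde matrices, there are at least $r+1$ labels, and any $r$ of the $v_\kappa$ are fixed linear combinations of the others. Consequently, the ratios of the $r+1$ largest $|v_\kappa|$ are bounded independently of $x$.

For $p,p',p''\in\mathcal P$, put

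$$
\Delta(p,p',p'')=(\ell_{p'}-\ell_{p''})p+(\ell_{p''}-\ell_p)p'+(\ell_p-\ell_{p'})p'' .
$$

Choose $\zeta\in\mathbb C$ such that $\operatorname{Re}(\zeta c)\ne0$ for every nonzero $c$ of the form $p-p'$ or $\Delta(p,p',p'')$. Let $x=R\zeta$ with $R\to\infty$. One exponent $p_\kappa$ dominates each $S_\kappa$, so

$$
\log|v_\kappa|=R\operatorname{Re}(\zeta p_\kappa)+\kappa\log|w|+o(R).
$$

Along a sequence of values of $R$, the labels of the $r+1$ largest terms are fixed. For any three of them, the quantity

$$
(\kappa'-\kappa'')\log|v_\kappa|+(\kappa''-\kappa)\log|v_{\kappa'}|+(\kappa-\kappa')\log|v_{\kappa''}|
$$

is bounded. The terms in $\log|w|$ cancel, so it also equals $R\operatorname{Re}(\zeta\Delta(p_\kappa,p_{\kappa'},p_{\kappa''}))+o(R)$. Thus $\Delta(p_\kappa,p_{\kappa'},p_{\kappa''})=0$, and the three exponents are collinear.

All $r+1$ exponents therefore lie on one line. Their labels are distinct, so at most one of them is real. ∎

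## IV. Optimal recovery of the poles and the delay

We use the relative degree twice: first to select the branch of the logarithm and the delay, and then to reduce the variance. Define

$$
Q_N(\xi)=N(\hat\eta-f(\xi))^\top\hat W(\hat\eta-f(\xi)).
$$

The estimator has three steps.

1. **Candidates.** Take every real $\alpha$ with $\|\alpha\|\le N$ whose DT denominator in (4) equals that of $\hat\eta$, and every $\tau\in\{iDh/N:0\le i\le N\}$. There are finitely many such pairs. Complete each with the minimum-norm $\beta$ that minimises $Q_N$, which is a linear least squares problem.

2. **Selection.** Accept a candidate if $Q_N\le\log N$. If some accepted candidate satisfies (2), discard those that do not. Let $\bar\xi$ be the remaining accepted candidate of least $\|\theta\|$, with ties broken lexicographically. Put $\bar\xi=0$ if none is accepted.

3. **Refinement.** With $\bar J=f'(\bar\xi)$, set

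$$
\tilde\xi=\bar\xi+(\bar J^\top\hat W\bar J)^{\dagger}\bar J^\top\hat W(\hat\eta-f(\bar\xi)). \tag{8}
$$

The refinement is a Gauss–Newton step of indirect PEM [3], and plays the role of the projection in [2]. Choosing the simplest of countably many hypotheses that fits the data is an idea used by Cover [15].

### A. Properties

We refer to two conditions on $G_0$. Neither involves $h$.

**(Z)** The origin is the only real $r$-fold zero of $g_0$.

**(P)** No line other than the real axis contains $r+1$ points of $\mathcal P$. No sum of the terms of (3) over a nonempty proper subset of $\mathcal P$ has an $r$-fold zero at the origin.

**Theorem 1.** *Consider the system (1) under A1 and A2, in any of the following cases.*

- *(a) $\xi_0$ satisfies (2), and $D=0$.*
- *(b) $\xi_0$ satisfies (2), and $2r\ge n+1$.*
- *(c) $2r\ge n+2$, the points of $\mathcal P$ do not all have the same real part, either $D=0$ or (Z) holds, and $h\notin\mathcal E$.*
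- *(d) $r\ge2$, $\tau_0>0$, both (Z) and (P) hold, and $h\notin\mathcal E$.*

*In (c) and (d), $\mathcal E$ is a set that depends only on $(G_0,\tau_0,r)$ and has finitely many points in each bounded interval. In all four cases, $J=f'(\xi_0)$ has full column rank and*

$$
\sqrt N(\tilde\xi-\xi_0)\xrightarrow{d}\mathcal N\big(0,(J^\top WJ)^{-1}\big). \tag{9}
$$

*In particular, the estimator (8) is consistent, and it is asymptotically efficient when the noise is Gaussian.*

Case (a) is the setting of [2]. The condition on the real parts in (c) is automatic when $G_0(0)\ne0$, since then $0\in\mathcal P$.

*Proof.* Call an alias $\xi$ a *rival* if it satisfies (2), or if $\xi_0$ violates (2) and $\|\theta\|\le\|\theta_0\|$. Steps 1 and 2 show that $h$ is non-pathological and that there is no rival. Steps 3 and 4 derive (9) from these two facts.

*Step 1: cases (a) and (b).* Here $h$ is non-pathological. A rival and $\xi_0$ would both satisfy (2), so $\ell=0$ in Lemma 1. Then $\tau\ne\tau_0$, which is impossible if $D=0$.

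For (b), let $L$ be the number of sampling instants strictly between $\tau$ and $\tau_0$, so that $T=|\tau-\tau_0|\le(L+1)h$. By Lemma 1, $g_0$ has at least $2r+L$ zeros in the closed interval between $0$ and $\tau-\tau_0$. Since $\Omega h<\pi$, Lemma 2 gives

$$
2r+L\le n+\Omega T/\pi<n+L+1 .
$$

This contradicts $2r\ge n+1$.

*Step 2: cases (c) and (d).* Aliases with $\ell=0$ are excluded by $D=0$ or by (Z). Let $\mathcal E$ consist of the pathological periods and of those periods at which, for some $D$, there is a rival with $\ell\ne0$. We must show that $\mathcal E$ is finite in bounded intervals.

Suppose that infinitely many distinct non-pathological periods $h_i\le\bar h$ have such rivals, with delays $\tau_i$. At each of them $\xi_0$ violates (2), since otherwise $\ell=0$. Hence $2\pi/\bar h\le\omega_i\le2\Omega$. By (2) or by Cauchy's bound on roots, the poles of the rivals satisfy $|\operatorname{Im}p|\le\max\{\Omega,1+\|\theta_0\|\}$. So only finitely many labellings occur. The delays are bounded by Lemma 1. Along a subsequence, $\ell\ne0$ is fixed and $(\tau_i,\omega_i)\to(\tau^*,\omega^*)$.

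Put $\Phi(t,\omega)=F_\ell(t-\tau_0,\omega t)$. By (7), the point $(\tau^*,\omega^*)$ lies in the closure of the semianalytic set

$$
\{(t,\omega):\ t\ge0,\ \omega\ne\omega^*,\ \partial_t^l\Phi(t,\omega)=0\text{ for }0\le l<r\}.
$$

The curve selection lemma [16] states that each point in the closure of a semianalytic set is the initial point of an analytic arc whose other points lie in the set. Along this arc $\omega$ is not constant. A piece of it is therefore the graph of an analytic function $t(\omega)\ge0$ over an open interval $I$. We claim that

$$
\big(t(\omega)-\tau_0,\ \omega t(\omega)\big)\ \text{ is an } r\text{-fold point of }F_\ell\text{ for all }\omega\in I, \tag{10}
$$

after shrinking $I$ if necessary.

If $t(\omega)\equiv0$, then $(\partial_x+\omega\partial_y)^lF_\ell(-\tau_0,0)=0$ for all $l<r$ and $\omega\in I$. Comparing coefficients of $\omega$ proves (10). Otherwise, shrink $I$ so that $t(\omega)>0$. Near the graph, $\Phi$ is $(t-t(\omega))^r$ times an analytic function, so all its partial derivatives of order less than $r$ vanish on the graph. The map $(t,\omega)\mapsto(t-\tau_0,\omega t)$ has Jacobian determinant $t\ne0$, which again proves (10).

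In case (c), (10) contradicts Lemma 3. In case (d) there are three possibilities.

- If $t(\omega)\equiv0$, then $g_0=F_\ell(\cdot,0)$ has an $r$-fold zero at $-\tau_0\ne0$. This contradicts (Z).
- If $t(\omega)\equiv t^*>0$, put $x_0=t^*-\tau_0$. For $l<r$, the sum $\sum_\kappa S_\kappa^{(l)}(x_0)e^{j\kappa y}$ vanishes for $y$ in an interval. So every $S_\kappa$, and hence $g_0$, has an $r$-fold zero at $x_0$. By (Z), $x_0=0$. Since $\ell$ takes at least two values, this contradicts (P).
- If $t(\omega)$ is not constant, its values cover an interval, and Lemma 4 contradicts (P).

*Step 3: consistency of $\bar\xi$.* Near each true DT pole $e^{ph}$, take the branch of the logarithm with value $ph$. Applying these branches to the estimated DT poles, and dividing by $h$, gives the roots of a real denominator with coefficients $\alpha^\circ$. Power sums of these roots are contour integrals that depend analytically on $\hat\eta$, even for repeated poles. By (5), $\alpha^\circ-\alpha_0=O_p(N^{-1/2})$.

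Let $\tau^\circ$ be the grid point nearest to $\tau_0$, and let $\xi^\circ$ be the candidate built from $(\alpha^\circ,\tau^\circ)$. Then

$$
Q_N(\xi^\circ)\le Q_N(\beta_0,\alpha^\circ,\tau^\circ)=O_p(1).
$$

So $\xi^\circ$ is accepted with probability tending to one. Injectivity of $\beta\mapsto b$ at $(\alpha_0,\tau_0)$ gives $\xi^\circ\to\xi_0$ in probability.

Every subsequence thus has a further subsequence along which, almost surely, $(\hat\eta,\hat W,\xi^\circ)\to(\eta_0,W,\xi_0)$ and $\xi^\circ$ is eventually accepted. It suffices to prove $\bar\xi\to\xi_0$ on such a sample path. There $Q_N(\bar\xi)\le\log N$ eventually, so $f(\bar\xi)\to\eta_0$.

Consider first the indices at which $\bar\xi$ satisfies (2). Its poles are then given by the principal logarithm. No $e^{ph}$ is negative, because $h$ is non-pathological. Hence $\bar\alpha$ converges to a Hurwitz denominator that satisfies (2). At that denominator, $\beta\mapsto b$ is injective for all $\tau\in[0,Dh]$, so $\bar\beta$ is bounded by compactness. Any limit point of $\bar\xi$ other than $\xi_0$ would be a rival.

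At the remaining indices, no accepted candidate satisfies (2). So $\xi^\circ$ violates (2), and $\|\bar\theta\|\le\|\theta^\circ\|$. If there are infinitely many such indices, then $\xi_0$ violates (2) and $\bar\xi$ is bounded along them. Any limit point other than $\xi_0$ would again be a rival. Therefore $\bar\xi\to\xi_0$ in probability.

*Step 4: rank and limit distribution.* Let $(\delta\theta,\delta\tau)\in\ker J$, with $\delta\tau=0$ if $D=0$. Let $\delta g$ and $\delta G$ be the first variations of $g_\theta$ and $B/A$ in the direction $\delta\theta$. All step response samples are stationary in this direction, so $\delta g-\delta\tau\,g_0'$ vanishes at $kh-\tau_0$ for all $k>D$. Its exponents are among $0$ and the roots of $A_0$, so it vanishes identically by (U). Taking Laplace transforms,

$$
\delta G=\frac{A_0\,\delta B-B_0\,\delta A}{A_0^2}=\delta\tau\,sG_0 .
$$

The left side is $O(s^{-r})$ at infinity. When $D\ge1$, the relative degree of $sG_0$ is exactly $r-1$, so $\delta\tau=0$. Coprimeness and $\deg\delta A<n$ then give $\delta\theta=0$.

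Thus $J$ is injective, and $\|\xi-\xi_0\|\le C\|f(\xi)-\eta_0\|$ near $\xi_0$. With Step 3 and the acceptance rule, this yields $\|\bar\xi-\xi_0\|^2=O_p(N^{-1}\log N)$. With probability tending to one, (8) can be written as

$$
\tilde\xi-\xi_0=(\bar J^\top\hat W\bar J)^{-1}\bar J^\top\hat W\Big(\hat\eta-\eta_0+\big[f(\xi_0)-f(\bar\xi)-\bar J(\xi_0-\bar\xi)\big]\Big).
$$

Since $f'$ is locally Lipschitz, the term in square brackets is $O_p(N^{-1}\log N)$. Now (9) follows from (5).

For Gaussian noise, $W$ is the limiting Fisher information per sample for $\eta$. By the chain rule, $J^\top WJ$ is that for $\xi$. The covariance in (9) is therefore the asymptotic Cramér–Rao bound. ∎

**Remark 1.** The covariance in (9) is also the bound for a user who is told the correct branch of every logarithm. Finding the branch thus costs nothing asymptotically. As in [2], the limit is for a fixed system and a fixed $h$, and no uniformity is claimed.

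**Remark 2.** Exceptional periods cannot be avoided. The system $(1+v^2)/((s+1)^2+v^2)$ has the sampled step response $1-e^{-kh}$ whenever $v$ is a positive multiple of $\omega$.

The next result shows that no estimator can lower the thresholds in (b) and (c).

**Theorem 2.**

*(i) If $2r\le n$, then for every $h$ there are two stable systems of order $n$ and relative degree $r$, with real poles and different delays in $(0,h)$, that have the same DT equivalent.*

*(ii) Let $n\ge2$ and $2r\le n+1$. There are distinct stable delay-free systems $G_v$, $v\ge v_0$, of order $n$, relative degree $r$ and nonzero static gain, such that $G_v$ and $G_{v+2\pi/h}$ have the same DT equivalent for every $h$. No estimator is consistent at each $G_v$ for all but finitely many $h\in(0,2\pi]$, even if the exceptions may depend on $v$.*

*Proof.* (i) Let

$$
g(t)=(1-e^{-t})^r(e^{-h/2}-e^{-t})^r(2-e^{-t})^{n-2r}.
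$$

As a polynomial in $e^{-t}$ it has only positive roots, so none of its coefficients vanishes. Hence $g(t)$ and $g(t+h/2)$ are step responses of systems with poles $-1,\dots,-n$ and relative degree $r$. With delays $h/4$ and $3h/4$ respectively, their samples coincide.

(ii) For $\kappa=1,\dots,\lfloor n/2\rfloor$, take the root of $z^2+z=j\kappa$ with real part below $-1/2$, together with its conjugate. Add the node $0$, and also $-1$ if $n$ is odd. This gives a set $\mathcal Z$ of $n+1$ nodes on which $z^2+z\in j\mathbb Z$. Define the real function

$$
g^v(t)=\sum_{z\in\mathcal Z}\frac{(z-1)^{n-2r+1}}{\prod_{z'\in\mathcal Z\setminus\{z\}}(z-z')}\;e^{(z+v(z^2+z))t}.
$$

Its $l$-th derivative at the origin is the $n$-th divided difference, on $\mathcal Z$, of the polynomial $(z-1)^{n-2r+1}(z+v(z^2+z))^l$. For $l<r$ this polynomial has degree at most $n-1$, so the derivative is zero. For $l=r$, the derivative is a polynomial in $v$ in which $v^{r-1}$ has coefficient $r$. It is therefore nonzero for large $v$.

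For large $v$ the exponents are distinct. One of them is zero, the others have negative real part, and all weights are nonzero. So $g^v$ is the step response of a system $G_v$ of the stated type. These systems are distinct because their largest pole frequency increases with $v$. Since $z^2+z\in j\mathbb Z$, we have $g^{v+2\pi/h}(kh)=g^v(kh)$.

Suppose that an estimator as in the statement exists. The intervals $[v_0,v_0+1]$ and $[v_0+2,v_0+3]$ are uncountable. So, for some integer $E$, each contains infinitely many $v$ with at most $E$ exceptional periods. Choose $m=2E+1$ such values $v$ in the first interval and $m$ such values $v'$ in the second, with all $m^2$ differences $v'-v$ distinct. At the period $2\pi/(v'-v)\le2\pi$, the data from $G_v$ and $G_{v'}$ have the same distribution. That period is thus exceptional for one of the two systems. This gives $m^2\le2mE$, a contradiction. ∎

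**Remark 3.** The side conditions in (c) also exclude actual aliases. The step response $e^{-t}\sin^r(vt)$ has $n=r+1$ and all exponents on one vertical line, and its samples do not change when $v$ is replaced by $v+\omega$. If (Z) fails at $\delta\neq0$, and both $\tau_0$ and $\tau_0+\delta$ lie in $(0,h)$, then the step response $g_0(\cdot+\delta)$ with delay $\tau_0+\delta$ defines an alias.

Finally, we show that (Z) and (P) are mild.

**Theorem 3.** *Let $2\le r\le n$. Conditions (Z) and (P) hold for Lebesgue-almost every $\theta_0$ with $A_0$ Hurwitz. If $r=n$, then (Z) holds for every system that satisfies A1.*

*Proof.* Let $\varphi$ be the continued step response of $1/A_0$. Suppose that it has an $n$-fold zero at a real $\delta\ne0$. Both $\varphi$ and $\varphi(\cdot+\delta)$ solve $\rho A_0(\rho)\varphi=0$ and have an $n$-fold zero at the origin, so they are proportional. They have the same nonzero limit at $+\infty$, so they are equal. Then $\varphi$ is periodic and convergent, hence constant, which is false. This proves (Z) for $r=n$.

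Let $r<n$ and fix $A_0$. The step response for the numerator $B$ is $g=B(\rho)\varphi$. The function $\varphi\varphi''-\varphi'^2$ is not identically zero, since $\varphi\sim t^n/n!$ at the origin. Where it is nonzero, the equations $g(\delta)=g'(\delta)=0$ determine the two lowest coefficients of $B$ as smooth functions of $\delta$ and the other coefficients. These numerators form a null set. At each of the countably many remaining $\delta\ne0$, the numerators that give an $r$-fold zero form a subspace. It is a proper subspace, since otherwise $\varphi$ would have an $n$-fold zero at $\delta$. By Fubini's theorem, (Z) holds almost everywhere.

For (P), we may assume that the poles are simple and that $G_0(0)\ne0$. Use as local coordinates $\beta$, the real poles, and the real and imaginary parts of the complex pairs. Collinearity of three points of $\mathcal P$, not all real, is a nontrivial polynomial condition in these coordinates. The value at the origin of a partial sum over a nonempty proper subset $\mathcal Q\subset\mathcal P$ is

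$$
\sum_{p\in\mathcal Q}\frac{B(p)}{\prod_{p'\in\mathcal P\setminus\{p\}}(p-p')}.
$$

This rational function of $\beta$ and the poles is not identically zero, because it is singular where a point of $\mathcal Q$ meets a point outside $\mathcal Q$. Both parts of (P) therefore fail only on a null set. ∎

## V. A benchmark study

We apply the results analytically to the Rao–Garnier system [17], which is the benchmark in [2]:

$$
G_0(s)=\frac{1600(1-4s)}{(s^2+4s+400)(s^2+s+4)} .
$$

Here $n=4$, $r=3$ and $G_0(0)=1$. The poles are $p_1=-2+6j\sqrt{11}$, $p_2=(-1+j\sqrt{15})/2$ and their conjugates. The theorem of [2] requires $\tau_0=0$ and $h<\pi/(6\sqrt{11})\approx0.158$.

### A. Unknown delay

Case (b) covers every delay at all of these periods. For slower sampling we verify (Z).

Suppose that $g_0$ has a triple zero at a real $\delta$. Then $g_0(\cdot+\delta)$ is the step response of $1600(1+\gamma s)/A_0(s)$ for some real $\gamma$. Comparing residues gives $e^{\delta p_i}(1-4p_i)=1+\gamma p_i$. Taking squared moduli,

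$$
6417e^{-4\delta}=1-4\gamma+400\gamma^2,\qquad 69e^{-\delta}=1-\gamma+4\gamma^2 .
$$

Eliminating $\delta$ leaves an equation of degree eight in $\gamma$ with rational coefficients. So $\gamma$, $e^\delta$ and $e^{\delta p_2}$ are algebraic. By the Gelfond–Schneider theorem [18], $e^\delta$ and $e^{\delta p}$ cannot both be algebraic if $\delta\ne0$ and $p$ is algebraic but not rational. Hence $\delta=0$.

Since $2r=n+2$, case (c) applies to every delay, at all periods outside a locally finite set.

### B. No delay

For $D=0$ the exceptions can be listed. The coefficients in (3) are

$$
q_{p_1}=\frac{1600(1-4p_1)}{12j\sqrt{11}\,(1200-384p_1)},\qquad q_{p_2}=\frac{1600(1-4p_2)}{j\sqrt{15}\,(393p_2-12)} .
$$

Their imaginary parts are nonzero rational multiples of $\sqrt{11}$ and $\sqrt{15}$, respectively. Differentiating (7) at $t=0$ shows that an alias must satisfy

$$
\ell_{p_1}\operatorname{Im}q_{p_1}+\ell_{p_2}\operatorname{Im}q_{p_2}=0 .
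$$

This forces $\ell=0$, so there is no alias at any non-pathological period. By Steps 3 and 4 of the proof of Theorem 1, (9) holds unless $h$ is an integer multiple of $\pi/(6\sqrt{11})$ or $2\pi/\sqrt{15}$. In particular, it holds for every rational $h$, however large.

## VI. Conclusions

A known relative degree can determine both the delay and the frequencies of undersampled poles, and an indirect estimator then attains the Cramér–Rao bound under Gaussian noise. For $r\ge2$, the exact threshold for an unknown delay under the Nyquist condition is $2r\ge n+1$. For slow sampling of delay-free systems with nonzero static gain, outside a locally finite set of periods, it is $2r\ge n+2$. With a positive delay, $r\ge2$ suffices for almost every system, again outside such a set.

The analysis assumes known $n$ and $r$ and a globally optimal PEM estimate. Finite-sample behaviour, particularly near the exceptional periods, has not been studied here.
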